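# Assortative Matching with Gradual Learning: When It Survives Patience, and What Replaces It for Long-Lived Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pairwise matching when abilities are complements in production and are learned from output. First assume two types, monotone likelihood ratios, and sufficiently weak signals in each period. Apart from a knife edge, one explicit inequality decides whether assortative matching is efficient at every discount factor. So sorting survives the explosive convexity of the value function on an open set of technologies. When the inequality fails, we solve for the efficient steady state in the limit of weak signals and long lives. Agents match with their equals between two explicit thresholds, and with agents of proven type outside them. Next assume an interval of positive abilities, multiplicative output, and Brownian noise in continuous time. Matching equals is then inefficient at every exit rate. As lives lengthen, an agent of uncertain ability $\theta$ is efficiently matched with a partner of proven ability $E[\theta^2]/E[\theta]$.

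## 1 Introduction

This paper asks who should work with whom when abilities must be inferred from joint output. With known and complementary abilities, Becker (1973) showed that equals should match. With unknown abilities, a match is also an experiment, and its precision depends on the partner. Since values are convex in beliefs, an agent may give up output in exchange for a more revealing partner.

Anderson and Smith (2006) explained why this motive persists as agents grow patient: the convexity of the value function accumulates near certainty. Their leading use of this idea, developed in Anderson and Smith (2010), is to rule out assortative matching by testing it at extreme reputations. Such a test leaves two questions open. Can sorting ever be efficient at all levels of patience? And when it is inefficient, what takes its place? We answer both for gradual learning, the second in the limit of long lives.

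Suppose there are two types. Relative to a mixed pair, let output have density $1+\varepsilon a$ for two good agents and $1-\varepsilon b$ for two bad agents, where $a$ and $b$ are nondecreasing. Proposition 1 shows that if

$$2E[ab]>\max\{E[a^2],E[b^2]\}, \tag{S}$$

then for small $\varepsilon$, assortative matching is uniquely efficient at *every* discount factor and for *every* population. The bound on $\varepsilon$ does not depend on the discount factor. If (S) is strictly reversed and $\varepsilon$ is small, sorting is inefficient for sufficiently long-lived agents. With success-or-failure output, (S) says that a second good partner adds less than twice as much as the first. Strong complementarity is therefore what destroys sorting.

Proposition 2 finds the efficient steady state as signals weaken and lives lengthen. Agents whose reputation exceeds $E[b^2]/E[(a-b)^2]$ work with proven good agents. Those below $1-E[a^2]/E[(a-b)^2]$ work with proven bad agents. The rest work with their equals. Neither threshold depends on the population.

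Proposition 3 treats an interval of positive abilities with multiplicative output, in continuous time. Here matching equals always fails. For long-lived agents, sorting returns in a different variable, the index

$$\text{posterior mean}+\frac{\text{posterior variance}}{\text{posterior mean}}.$$

An untested agent is matched with a veteran whose ability equals her index.

Two ideas drive the proofs. First, convexity of the value function limits how quickly the value of information can vary with reputation. This makes a test at the two extremes sufficient for all pairs of agents. Second, with gradual learning a partner changes only the speed at which a reputation moves. A long-lived agent then needs the same amount of information at each reputation under any matching, and the dynamic problem becomes static.

The closest work is Anderson and Smith (2010), whose model we use. They show that sorting fails for patient agents under a class of technologies that becomes typical as the number of outputs grows. The failure of sorting is their discovery, and our results are consistent with it. Proposition 1 does refute the stronger assertion in Anderson and Smith (2006, §4) that failure is almost sure. Anderson (2015) gives sufficient conditions for sorting with general type dynamics. Eeckhout and Weng (2022) and Johari, Kamble and Kanoria (2021) study learning about one side of a market. Johari, Kamble, Krishnaswamy and Li (2018) ask whether proven workers should be used to test new ones, with noiseless output and correlated beliefs. We borrow assignment duality from Shapley and Shubik (1971), and upper and lower barriers from Anderson and Smith (2006). Pricing information by a ratio of loss to precision is familiar from Bolton and Harris (2000). To our knowledge, the sufficiency of (S) and both limiting matchings are new.

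We do not treat strong signals, nor do we solve for the efficient matching at intermediate lifetimes when sorting fails.

An example is in §2 and the model in §3. We prove that sorting survives in §4 and find its replacement in §5. The continuum of abilities is in §6. One estimate is deferred to the appendix.

## 2 A Motivational Example

The argument in this section is heuristic. A pair succeeds with chance $h$, $m$ or $l$ when it has two, one or no good members. These chances are close together, and $h-m>m-l>0$. Efficiency means minimizing the number of mixed pairs.

If my partner is good with chance $y$, then my type shifts our chance of success by $y(h-m)+(1-y)(m-l)$. Information about me arrives at a rate proportional to the square of this shift. Call the square $g(y)$.

An agent with reputation $x$ who matches with an equal accounts for $x(1-x)$ mixed pairs per period. She therefore pays $x(1-x)/g(x)$ per unit of information. With a proven good partner, who has nothing to learn, she would pay $(1-x)/g(1)$. A long-lived agent must buy the information sooner or later, so only its price matters. The proven partner is cheaper exactly when $g(x)<xg(1)$, that is, when

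$$x>\left(\frac{m-l}{h+l-2m}\right)^2 .$$

If $h-m<2(m-l)$, this never happens. If $h-m=3(m-l)$, it happens for all $x>1/4$. We shall see that no other deviation from sorting matters.

## 3 The Model

There is a unit mass of agents, each good or bad. An agent's *reputation* $x$ is the public probability that she is good. In each period, agents are paired and each pair produces a public output $\sigma$ in a compact subset of $\mathbb R$. Output has law $m$ for a mixed pair, $(1+\varepsilon a(\sigma))m$ for two good agents, and $(1-\varepsilon b(\sigma))m$ for two bad agents. Write $E$ for expectation under $m$, so that $E[a]=E[b]=0$.

**Assumption 1 (Monotone Likelihood Ratios)** *The functions $a$ and $b$ are bounded and nondecreasing, and neither vanishes almost surely.*

**Assumption 2 (Complementarity)** *We have $\kappa\equiv\varepsilon E[\sigma(a-b)]>0$.*

We always take $\varepsilon>0$ small enough that $\varepsilon|a|,\varepsilon|b|\le1/4$. Assumption 1 implies $E[ab]>0$. Define

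$$p(x)=x(1-x),\qquad \zeta_y=ya+(1-y)b,\qquad g(y)=E[\zeta_y^2]>0 .$$

As in Anderson and Smith, only reputations are carried forward, and partners' types are independent given their reputations. When $x$ matches with $y$, output has density $f$ relative to $m$, and Bayes' rule moves $x$ to $z$, where

$$f=1+\varepsilon[xya-(1-x)(1-y)b],\qquad z=x+\varepsilon p(x)\zeta_y/f .$$

Let $P_yw(x)=E[f\,w(z)]$.

Each agent survives a period with chance $\delta\in(0,1)$, and is otherwise replaced by an entrant whose reputation has law $\mu_0$. A *steady state* is a symmetric probability measure $\Pi$ on $[0,1]^2$, with marginal $\mu$, such that for all continuous $w$,

$$\int w\,d\mu=(1-\delta)\int w\,d\mu_0+\delta\int P_yw(x)\,d\Pi(x,y). \tag{1}$$

The steady states form a weakly compact set. By the contraction principle, exactly one of them is *assortative*, meaning that it is carried by the diagonal.

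A pair is mixed with chance

$$\ell(x,y)=x(1-y)+y(1-x)=p(x)+p(y)+(x-y)^2 .$$

Its expected output is an affine function of $x+y$, minus $\kappa\ell/2$. By (1), mean reputation is the same in all steady states. So a steady state is *efficient*, in that it maximizes output, if and only if it minimizes the *loss*

$$L(\Pi)=\tfrac12\int\ell\,d\Pi .$$

**The Value of Information.** Measure impatience against the speed of learning by

$$r=\frac{1-\delta}{\delta\varepsilon^2},$$

and measure curvature by $\mathcal Dw=-\frac12p^2w''$. Losses are concave where values are convex, which explains the sign. If $w$ is $C^2$ on $(0,1)$ and $\phi=\mathcal Dw$, Taylor's formula gives $w-P_yw=\varepsilon^2S_y\phi$, where

$$S_y\phi(x)=E\int_0^1 2(1-s)\,\frac{\zeta_y^2}{f}\,\frac{p(x)^2}{p(z_s)^2}\,\phi(z_s)\,ds,\qquad z_s=x+s(z-x). \tag{2}$$

Set $S_y\phi=0$ at $x=0,1$. If $w$ is also continuous on $[0,1]$, then (1) becomes

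$$\int S_y\phi(x)\,d\Pi=r\int w\,d(\mu_0-\mu). \tag{3}$$

Below, $C$ and $c$ denote positive constants that do not depend on $\varepsilon$, $r$ or the steady state.

## 4 The Analysis with Assortative Matching

We compute the loss from always matching with an equal, and then verify that no pair gains by deviating. Write $Pw(x)=P_xw(x)$ and $S\phi(x)=S_x\phi(x)$. The assortative loss function is

$$U=(1-\delta)\sum_{n\ge0}\delta^nP^np .$$

If $U$ is $C^2$ and $\phi=\mathcal DU/r$, then the policy equation $U=(1-\delta)p+\delta PU$ reads

$$U+S\phi=p. \tag{4}$$

For small $\varepsilon$, formula (2) suggests that $S_y\phi$ is close to $g(y)\phi$. Applying $\mathcal D$ to (4) then suggests the equation

$$r\phi_0+\mathcal D(g\phi_0)=p^2. \tag{5}$$

We need this approximation to hold for the cross partial derivative, uniformly near the extremes and uniformly in patience.

**Lemma 1** *Under Assumption 1, there are $\varepsilon_1,C>0$ such that for all $\varepsilon\le\varepsilon_1$ and $\delta\in(0,1)$, the function $U$ is $C^2$ on $(0,1)$, equation (5) has a smooth solution with $0\le\phi_0\le Cp$, and $\phi=\mathcal DU/r$ satisfies*

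$$\left|\frac{\partial^2}{\partial x\,\partial y}S_y\phi(x)-\phi_0'(x)g'(y)\right|\le C\varepsilon\quad\text{on }(0,1)^2 .$$

*The constants depend only on an upper bound for $|a|,|b|$ and a positive lower bound for $g$.*

The proof is in Appendix A.

Condition (S) concerns the slope of $g$ at the two extremes, since

$$g(1)-g'(1)=2E[ab]-E[a^2],\qquad g(0)+g'(0)=2E[ab]-E[b^2].$$

As $g$ is convex, $g-xg'$ is nonincreasing and $g+(1-x)g'$ is nondecreasing. So (S) yields a $\lambda\in(0,1)$ with

$$xg'(x)\le\lambda g(x),\qquad -(1-x)g'(x)\le\lambda g(x)\qquad\text{on }[0,1]. \tag{6}$$

**Lemma 2** *If (6) holds, then for every $r>0$ and all $0<x<y<1$,*

$$(\phi_0(x)-\phi_0(y))(g(y)-g(x))\le\lambda(y-x)^2 .$$

**Proof:** Let $F=g\phi_0\ge0$. By (5), $\mathcal D(p-F)=r\phi_0\ge0$. So $p-F$ is concave, and it vanishes at $0$ and $1$. Hence $(p-F)/x$ is nonincreasing, which gives

$$F(x)-\frac xyF(y)\le x(y-x).$$

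Suppose that $\tau\equiv g(y)/g(x)\ge1$. By (6),

$$\tau\le(y/x)^\lambda\le1+\lambda(y-x)/x\le y/x .$$

The expression in the lemma equals $(\tau-1)(F(x)-F(y)/\tau)$. It is therefore at most

$$(\tau-1)\left(F(x)-\frac xyF(y)\right)\le(\tau-1)\,x(y-x)\le\lambda(y-x)^2 .$$

If $\tau<1$, apply the same argument after the reflection $x\mapsto1-x$, using the second inequality in (6). □

**Proposition 1** *Let Assumptions 1 and 2 and condition (S) hold. There is $\varepsilon_0>0$ such that for all $\varepsilon\le\varepsilon_0$, all $\delta\in(0,1)$ and all $\mu_0$, the assortative steady state $\Pi^A$ is uniquely efficient. Indeed, every steady state satisfies*

$$L(\Pi)\ge L(\Pi^A)+\frac{1-\lambda}{4}\int(x-y)^2\,d\Pi .$$

**Proof:** Define the net cost of a match by

$$J(x,y)=\ell(x,y)-U(x)-U(y)-S_y\phi(x)-S_x\phi(y).$$

For $0<x<y<1$, equation (4) gives

$$J(x,y)=(y-x)^2+\int_x^y\!\!\int_x^y\frac{\partial^2}{\partial u\,\partial u'}S_{u'}\phi(u)\,du\,du' .$$

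By Lemmas 1 and 2, this is at least $(1-\lambda-C\varepsilon)(y-x)^2$. Choose $\varepsilon_0\le\varepsilon_1$ with $C\varepsilon_0\le(1-\lambda)/2$. By symmetry and continuity,

$$J(x,y)\ge\tfrac12(1-\lambda)(x-y)^2\quad\text{on }[0,1]^2,\qquad J(x,x)=0. \tag{7}$$

Finally, (3) with $w=U/r$ shows that $L(\Pi)=\int U\,d\mu_0+\frac12\int J\,d\Pi$ in every steady state. □

The proposition also covers discounting and transitions. Suppose that a planner discounts by $\beta<1$, and that agents survive with chance $q\le1$. For any feasible sequence of matchings $\Pi_t$, the average $(1-\beta)\sum\beta^t\Pi_t$ satisfies (1) with $\delta=\beta q$. Here $\mu_0$ is a fixed mixture of the initial and entering populations. So it is optimal to match equals in every period.

Sorting is an equilibrium as well. If equals split their output evenly, two agents who match with each other for one period lower their joint value by $(1-\delta)\kappa J/2$.

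**Example: An Open Set of Technologies.** Fix any finite set of two or more outputs, and let $m$ have full support. Let $b$ be strictly increasing with mean zero, and let $a=3b/2$. Assumptions 1 and 2 and condition (S) hold on a neighborhood of $(m,a,b)$. By the last sentence of Lemma 1, a single $\varepsilon_0$ serves a smaller neighborhood. Fixing $\varepsilon=\varepsilon_0$ gives an open set of output distributions for which sorting is efficient, and an equilibrium, at every discount factor.

## 5 The Efficient Matching of Long-Lived Agents

We now drop (S). Fix an entry law $\mu_0$ with positive mass on $(0,1)$. All limits in this section are taken as $\varepsilon\to0$ and $r\to0$, at any relative speed.

### 5.1 Reduction to a Static Problem

Define

$$\Gamma(u,x)=\min(u,x)\,(1-\max(u,x)),\qquad N(x)=\frac{2}{p(x)^2}\int\Gamma(u,x)\,d\mu_0(u)>0 .$$

The next lemma says that $N(x)$ is the amount of information that an entrant acquires at reputation $x$, however she is matched.

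**Lemma 3** *Every steady state has $\int p\,d\mu\le Cr$. If $\phi$ is Lipschitz on $[0,1]$ and vanishes at both ends, then uniformly over steady states,*

$$\frac1r\int\phi(x)g(y)\,d\Pi\to\int_0^1\phi N\,dx .$$

**Proof:** Let $w(u)=2\int\Gamma(u,x)\phi(x)p(x)^{-2}dx$. Since $|\phi|\le Cp$, the function $|w|$ is at most a multiple of the binary entropy. So $w$ is continuous on $[0,1]$ and vanishes at the ends. Also $\mathcal Dw=\phi$ and $\int w\,d\mu_0=\int\phi N\,dx$.

In (2) we have $|z_s-x|\le C\varepsilon p(x)$ and $p(z_s)=p(x)(1+O(\varepsilon))$. Hence $S_yp\ge cp$, and (3) with $\phi=p$ proves the first claim. For general $\phi$, the same bounds give $|S_y\phi-g(y)\phi|\le C\varepsilon p$. The first claim implies $\int w\,d\mu\to0$, so (3) proves the second. □

It remains to buy each unit of information at least cost. Let $\Delta=E[(a-b)^2]$, which is positive by Assumption 2, and define

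$$\underline x=1-\frac{E[a^2]}{\Delta},\qquad \bar x=\frac{E[b^2]}{\Delta}.$$

Then $\bar x-\underline x=2E[ab]/\Delta>0$. Condition (S) says exactly that $\underline x<0$ and $\bar x>1$. Define a partner $y^*$ and a price of information $\phi^*$ by

$$(y^*(x),\phi^*(x))=\begin{cases}(0,\ x/g(0))&\text{if }x<\underline x,\\ (x,\ p(x)/g(x))&\text{if }\underline x\le x\le\bar x,\\ (1,\ (1-x)/g(1))&\text{if }x>\bar x.\end{cases}$$

Expanding the quadratic $g$ gives

$$g(x)-xg(1)=\Delta(1-x)(\bar x-x),\qquad g(x)-(1-x)g(0)=\Delta x(x-\underline x). \tag{8}$$

So $\phi^*$ is Lipschitz, and $\phi^*<p/g$ at all $x\in(0,1)$ outside $[\underline x,\bar x]$.

**Lemma 4** *The function $\Lambda(x,y)=\ell(x,y)-\phi^*(x)g(y)-\phi^*(y)g(x)$ is nonnegative. If $x\in(0,1)\setminus\{\underline x,\bar x\}$ and $\Lambda(x,y)=0$, then $y=y^*(x)$.*

**Proof:** Let $A(x)=x/g(x)$ and $B(x)=(1-x)/g(x)$. Truncate them as $\tilde A=\min\{A,A(1)\}$ and $\tilde B=\min\{B,B(0)\}$.

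By (8), an interior $x$ has $A>\tilde A$ if and only if $x>\bar x$. Also $A'$ has the sign of $g-xg'=\Delta(\bar x-x^2)$. So $\tilde A$ strictly increases up to $\min\{\bar x,1\}$ and is constant thereafter. Symmetrically, an interior $x$ has $B>\tilde B$ if and only if $x<\underline x$, and $\tilde B$ is constant up to $\max\{\underline x,0\}$ and then strictly decreases.

In all three regions, $\phi^*=g\tilde A\tilde B$. Therefore

$$\begin{aligned}\frac{\Lambda(x,y)}{g(x)g(y)}={}&[A(x)B(y)-\tilde A(x)\tilde B(y)]+[A(y)B(x)-\tilde A(y)\tilde B(x)]\\&+(\tilde A(y)-\tilde A(x))(\tilde B(x)-\tilde B(y)).\end{aligned}$$

All three terms are nonnegative. Now let $x$ be interior. If $x>\bar x$, the first term is positive unless $y=1$. If $x<\underline x$, the second is positive unless $y=0$. If $\underline x<x<\bar x$, the third is positive unless $y=x$. □

### 5.2 The Solution

Output never reveals a type exactly, so the rule $y^*$ need not be feasible. But a simple institution imitates it. Call a steady state *pooling* if agents above $\bar x$ are matched at random among themselves, so are agents below $\underline x$, and all others match with their equals. Agents exactly at a threshold may be split between the adjacent groups.

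**Proposition 2** *Let Assumptions 1 and 2 hold, let $\mu_0$ have positive mass on $(0,1)$, and let $\varepsilon\to0$ and $r\to0$.*

*(a) We have $\min_\Pi L(\Pi)/r\to\int\phi^*N\,dx$. Pooling steady states exist and attain this limit.*

*(b) For any efficient steady states $\Pi$, and any continuous $\psi$ on $[0,1]^2$ that vanishes for $x$ near $0$ and $1$,*

$$\frac1r\int\psi\,d\Pi\to\int_0^1\psi(x,y^*(x))\,\frac{N(x)}{g(y^*(x))}\,dx .$$

*(c) We have $L(\Pi^A)/r\to\int(p/g)N\,dx$. If (S) is strictly reversed, assortative matching is therefore inefficient for all small $\varepsilon$ and $r$.*

**Proof:** By symmetry and Lemma 3, uniformly over steady states,

$$\frac{L(\Pi)}r=\int\phi^*N\,dx+\frac1{2r}\int\Lambda\,d\Pi+o(1). \tag{9}$$

Since $\Lambda\ge0$, part (a) follows from two claims.

*Claim 1: Pooling steady states exist.* Consider triples of nonnegative measures with total mass one, carried by the parts of $[0,1]$ where $x\le\underline x$, where $\underline x\le x\le\bar x$, and where $x\ge\bar x$. These triples form a weakly compact convex set.

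Random matching in a pool $\nu$ of mass $|\nu|$ produces $\nu\otimes\nu/|\nu|$, taken as zero if $\nu=0$. This is weakly continuous in $\nu$. So each triple continuously determines a matching, and hence next period's population. Assign to the triple all triples that sum to that population. This correspondence has nonempty convex values and a closed graph. The Kakutani–Fan–Glicksberg theorem gives a fixed point.

*Claim 2: In pooling steady states, $\int\Lambda\,d\Pi=O(r^2)$.* Matches of equals in the middle region have $\Lambda=0$. So does the top pool if $\bar x=1$. If $\bar x<1$, then for $x,y\ge\bar x$,

$$\Lambda(x,y)=(1-x)\left(y-\frac{g(y)}{g(1)}\right)+(1-y)\left(x-\frac{g(x)}{g(1)}\right)\le Cp(x)p(y).$$

By Lemma 3, the top pool $\nu$ contributes at most $Cr^2/|\nu|$. Since $\int p\,d\mu\to0$ and mean reputation is fixed, $|\nu|\to\int x\,d\mu_0>0$. The bottom pool is symmetric.

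For part (b), equation (9) and part (a) give $\int\Lambda\,d\Pi=o(r)$ in efficient steady states. By Lemma 3, the measures $g(y)\Pi/r$ are locally bounded on $(0,1)\times[0,1]$, and each vague limit point has first marginal $N(x)\,dx$. Each limit point is also carried by $\{\Lambda=0\}$. By Lemma 4, it is the image of $N(x)\,dx$ under $x\mapsto(x,y^*(x))$. Integrating $\psi(x,y)/g(y)$ proves (b).

For part (c), apply Lemma 3 to $\Pi^A$ with $\phi=p/g$. If (S) is strictly reversed, then $\bar x<1$ or $\underline x>0$, so that $\phi^*<p/g$ on an interval. □

Random matching works because almost everyone in a pool is a veteran. A newcomer to the top pool nearly always draws a partner whose reputation is close to one.

## 6 A Continuum of Abilities

### 6.1 Steady States

Now let ability $\theta$ lie in $\Theta=[\underline\theta,\bar\theta]$, where $0<\underline\theta<\bar\theta$. Time is continuous, and a pair's output has drift $\theta\theta'$ and unit Brownian noise. Agents exit at rate $r$. Entrants share a prior $\xi_0$ with full support on $\Theta$.

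A reputation $\xi$ lies in the compact space $X$ of probability measures on $\Theta$. Write $x$, $v$ and $M=x^2+v$ for its mean, variance and second moment. Write $y$, $v'$ and $M'$ for those of the partner's reputation $\xi'$. The point mass at $\theta$ is $[\theta]$.

An agent whose partner has mean $y$ is observed through $y\theta\,dt+dW$. This is the short-period form of the updating rule in §3, and we take it as the primitive here.

Let $\xi_s$ be the posterior after observing $Z_s=\theta s+W_s$, so that $\xi_s(d\theta)\propto e^{\theta Z_s-\theta^2s/2}\xi(d\theta)$. This is a Feller process on $X$. Denote its semigroup by $T_s$, its generator by $\mathcal A$, and its resolvent by $R_\rho=\int_0^\infty e^{-\rho s}T_s\,ds$. A partner with mean $y$ runs this process at speed $y^2$.

A *steady state* is thus a symmetric probability measure $\Pi$ on $X^2$, with marginal $\mu$, such that

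$$-\int y^2\mathcal A\psi(\xi)\,d\Pi=r\left(\psi(\xi_0)-\int\psi\,d\mu\right) \tag{10}$$

for all $\psi$ in the domain of $\mathcal A$. The steady states form a weakly compact set.

Since $x$ and $M$ are martingales, their means under $\mu$ are their values at $\xi_0$. So maximizing output $\int xy\,d\Pi$ is the same as minimizing

$$L(\Pi)=\tfrac12\int\ell\,d\Pi,\qquad \ell=M+M'-2xy=(x-y)^2+v+v' .$$

We use two standard facts. First, the posterior variance is at most the conditional mean of $(\theta-Z_s/s)^2=W_s^2/s^2$. It is also a bounded supermartingale. Hence

$$T_s(v^2)\le C\min\{v,s^{-2}\}. \tag{11}$$

Second, let $k$ and $h$ be continuous on $X$, with $k>0$. By the Feynman–Kac formula, the unique solution of $r\psi-k\mathcal A\psi=h$ is

$$\psi(\xi)=E_\xi\int_0^\infty\exp\left(-r\int_0^s\frac{du}{k(\xi_u)}\right)\frac{h(\xi_s)}{k(\xi_s)}\,ds. \tag{12}$$

Setting $\int h\,d\mu^k=r\psi(\xi_0)$ defines the unique stationary population $\mu^k$ when each reputation $\xi$ moves at speed $k(\xi)$. By (12), it is weakly continuous in $k$ for the sup norm. The speed $k=x^2$ gives the assortative steady state $\Pi^A$, in which partners have the same reputation.

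**Lemma 5** *In every steady state, for all continuous $h\ge0$,*

$$r\bar\theta^{-2}R_{r/\underline\theta^2}h(\xi_0)\le\int h\,d\mu\le r\underline\theta^{-2}R_{r/\bar\theta^2}h(\xi_0).$$

*Consequently, uniformly over steady states with $r\le1/2$:*

1. *$\int v\,d\mu\le Cr\log(1/r)$ and $\int v^{3/2}d\mu\le Cr$;*
2. *$\int h\,d\mu\ge c_hr$ if $h(\xi_0)>0$, and $\int h\,d\mu\ge c_h$ if $h([\theta])>0$ for some $\theta$, where $c_h>0$.*

*For every $r>0$, the support of $\mu$ contains $\xi_0$ and all point masses.*

**Proof:** Put $\psi=R_\rho h\ge0$ in (10). Since $-\mathcal A\psi=h-\rho\psi$,

$$\int y^2h(\xi)\,d\Pi=r\psi(\xi_0)-\int(r-\rho y^2)\psi(\xi)\,d\Pi .$$

The choices $\rho=r/\underline\theta^2$ and $\rho=r/\bar\theta^2$ give the two bounds. Part 1 follows from (11) and Jensen's inequality. The remaining claims follow from the lower bound and full support. For $T_sh(\xi_0)$ tends to $h(\xi_0)$ as $s\to0$, and to $\int h([\theta])\,d\xi_0(\theta)$ as $s\to\infty$. □

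We also need a supply of steady states. Take finitely many continuous functions $Y_j,O_j\ge0$ on $X$ with $\sum_j(Y_j+O_j)\le1$. Given a population $\mu$, let

$$n_j=\max\left\{\int Y_j\,d\mu,\ \int O_j\,d\mu,\ r\right\}.$$

Form the matches

$$\sum_j\frac{Y_j\mu\otimes O_j\mu+O_j\mu\otimes Y_j\mu}{n_j}, \tag{13}$$

and match all remaining agents with their equals. This is feasible because the marginal of (13) is at most $\mu$.

**Lemma 6** *Every such rule has a steady state.*

**Proof:** Let $k[\mu](\xi)\in[\underline\theta^2,\bar\theta^2]$ be the expected $y^2$ of the partner that the rule assigns to $\xi$. Since $n_j\ge r$, the map $\mu\mapsto k[\mu]$ is continuous from the weak topology to $C(X)$. By the Schauder–Tychonoff theorem, $\mu\mapsto\mu^{k[\mu]}$ has a fixed point. The associated matching satisfies (10). □

### 6.2 Sorting on an Index

Define an index and a gain by

$$I(\xi)=\frac Mx=x+\frac vx\in\Theta,\qquad G=\int_0^\infty T_s\!\left(\frac{v^2}{x^2M}\right)ds .$$

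By (11), the integral converges uniformly and $G\le C\sqrt v$. Since $\mathcal A$ is closed, $G$ lies in its domain, with $-\mathcal AG=v^2/(x^2M)=v/x^2-v/M$. Also $G(\xi_0)>0$.

**Proposition 3** *In the model of this section:*

*(a) The assortative steady state is inefficient for every $r>0$.*

*(b) As $r\to0$, we have $\min_\Pi L(\Pi)=L(\Pi^A)-rG(\xi_0)+o(r)$.*

*(c) Fix $\eta\in(0,v(\xi_0))$, and consider the agents with $v\ge\eta$ in any efficient steady state. The fraction of them whose partner satisfies $|y-I(\xi)|+v'<\eta$ tends to one as $r\to0$.*

**Proof:** Let $w$ solve $rw-x^2\mathcal Aw=v$, so that $L(\Pi^A)=rw(\xi_0)$. Put $\phi=-\mathcal Aw=(v-rw)/x^2$.

**Proof of Part (a):** Equation (10) with $\psi=w$, together with symmetry, gives

$$L(\Pi)-L(\Pi^A)=\tfrac12\int\left[(x-y)^2-(\phi(\xi)-\phi(\xi'))(y^2-x^2)\right]d\Pi. \tag{14}$$

At point masses, $\phi=0$. Next, $v(\xi_0)-rw(\xi_0)$ is the variance of $x$ in the assortative population, which is positive by Lemma 5. So $\phi(\xi_0)>0$.

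The integrand in (14) is therefore negative at $(\xi_0,[y])$ when $y$ is slightly above the prior mean. It stays negative on a product of disjoint neighborhoods of these two reputations. Apply Lemma 6 to one pair of functions $Y,O$ with values in $[0,1]$, supported in these neighborhoods and positive at $\xi_0$ and $[y]$ respectively. By Lemma 5, the matches (13) have positive mass. All other matches contribute zero to (14). So $L(\Pi)<L(\Pi^A)$.

**Proof of Parts (b) and (c):** We price information at $v/M$. Direct expansion gives the identity

$$\Lambda\equiv\ell-\frac{y^2v}{M}-\frac{x^2v'}{M'}=\frac{x^2y^2}{MM'}\,\big(I(\xi)-I(\xi')\big)^2+vv'\left(\frac1M+\frac1{M'}\right). \tag{15}$$

Thus $\Lambda\ge0$. When $v>0$, it vanishes only if $v'=0$ and $y=I(\xi)$.

*Claim 1: Along any steady states with $L(\Pi)=O(r\log(1/r))$,*

$$L(\Pi)=L(\Pi^A)-rG(\xi_0)+\tfrac12\int\Lambda\,d\Pi+o(r).$$

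Take $\psi=w-G$ in (10), so that $-\mathcal A\psi=v/M-rw/x^2$. By symmetry, $L=\frac12\int\Lambda\,d\Pi+\int(y^2v/M)\,d\Pi$. Combining these gives the stated formula, with the exact remainder

$$\int rw(\xi)\left(\frac{y^2}{x^2}-1\right)d\Pi+r\int G\,d\mu .$$

By (11) and (12), $0\le w\le C\log(1/r)$ on $X$. Also $|y-x|\le\sqrt\ell$ and $G\le C\sqrt\ell$. So the remainder is at most $Cr\log(1/r)\sqrt{L(\Pi)}=o(r)$ in absolute value.

*Claim 2: For each $\gamma\in(0,1)$ and all small $r$, some steady state has $\int\Lambda\,d\Pi\le C\sqrt\gamma\,r$, where $C$ does not depend on $\gamma$.*

Take a finite continuous partition of unity $(\chi_j)$ on $\Theta$, whose members are nonzero and have supports of diameter at most $\gamma$. Take continuous $e_1,e_2$ with values in $[0,1]$, such that $e_1(v)=0$ for $v\le\gamma$, $e_1(v)=1$ for $v\ge2\gamma$, $e_2(0)=1$, and $e_2(v)=0$ for $v\ge\gamma^2$. Apply Lemma 6 with

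$$Y_j=e_1(v)\chi_j(I),\qquad O_j=e_2(v)\chi_j(I).$$

By Lemma 5, $\sum_j\int Y_j\,d\mu\le Cr\gamma^{-3/2}$, while each $\int O_j\,d\mu$ is bounded away from zero. So $n_j=\int O_j\,d\mu$ for small $r$, and every agent with $v\ge2\gamma$ is matched through (13).

The matches (13) have mass at most $Cr\gamma^{-3/2}$, and (15) gives $\Lambda\le C\gamma^2$ on them. The remaining matches are between equals with $v\le2\gamma$, where $\Lambda=2v^2/M\le C\sqrt\gamma\,v^{3/2}$. Part 1 of Lemma 5 now proves the claim.

The steady states of Claim 2 have $L\le\frac12\int\Lambda\,d\Pi+C\int v\,d\mu=O(r\log(1/r))$. Efficient steady states do at least as well, so Claim 1 applies to both. Since $\Lambda\ge0$ and $\gamma$ is arbitrary, part (b) follows. Moreover, efficient steady states have $\int\Lambda\,d\Pi=o(r)$.

By (15), $\Lambda$ is bounded away from zero on the compact set where $v\ge\eta$ and $|y-I(\xi)|+v'\ge\eta$. This set therefore has mass $o(r)$. But Lemma 5, with $h=(v-\eta)^+$, shows that agents with $v\ge\eta$ have mass at least $cr$. This proves (c). □

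Identity (15) displays both features of the limiting matching. Its first term requires partners to have equal indices. Its second term requires that at least one of them be a known quantity.

## A Proof of Lemma 1

Treat $r$ and $\varepsilon$ as independent parameters, with $\delta=1/(1+r\varepsilon^2)$. Let $t=\log(x/(1-x))$ and $\partial=d/dt=p\,d/dx$. Then

$$\mathcal D=-\tfrac12\partial^2+\tfrac12(1-2x)\partial .$$

Write $u\lesssim\rho$ if $u$ is smooth on $(0,1)$ and $|\partial^ju|\le C_j\rho$ for every $j\ge0$, with constants independent of $r$ and $\varepsilon$. Let $\omega=rp+p^2$. Call $u$ *regular* if $u\lesssim p$ and $\mathcal Du\lesssim\omega$.

**Step 1** *If $u$ is regular and does not depend on $\varepsilon$, then*

$$Su=gu+\varepsilon u_1+\varepsilon^2u_2,$$

*where $u_1,u_2$ are regular and $u_1$ does not depend on $\varepsilon$. This also holds when $r=0$. Moreover, the cross partial of $S_yu(x)$ is $u'(x)g'(y)+O(\varepsilon)$.*

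*Proof:* Let $k$ be smooth on the closed interval $[0,1]$, so that $\partial k\lesssim p$. Three operations preserve regularity.

- Multiplication by $k$, since $\mathcal D(ku)=k\mathcal Du-\partial k\,\partial u+u\mathcal Dk$.
- Differentiation, since $\mathcal D\partial u=\partial\mathcal Du+p\,\partial u$.
- The shift $t\mapsto t+k(x)$. It changes $p$ by a bounded factor, and changes $x$ by $p$ times a smooth function on $[0,1]$. By the chain rule, it commutes with $\mathcal D$ on $u$ up to terms $\lesssim p^2$.

In (2), we have

$$\frac{z_s}{x}=1+\frac{s\varepsilon(1-x)\zeta_y}{f},\qquad \frac{1-z_s}{1-x}=1-\frac{s\varepsilon x\zeta_y}{f}.$$

So in the variable $t$, the function $S_yu$ is an average over $(\sigma,s)$ of terms $k_1\,u(t+\varepsilon k_2)$. Here $k_1$ and $k_2$ are smooth in $(x,y,\varepsilon)$ up to the boundary, with bounds uniform in $(\sigma,s)$. At $\varepsilon=0$, the average is $g(y)u$.

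Each $\varepsilon$-derivative of such a term is built from the three operations. Setting $y=x$ and applying Taylor's formula in $\varepsilon$ proves the expansion. Likewise, applying $\partial$ and a $y$-derivative to $S_yu-g(y)u$ gives $O(\varepsilon p)$. Dividing by $p$ proves the last claim. □

**Step 2** *If $h\lesssim\omega$, then $ru+\mathcal D(gu)=h$ has a regular solution, which is nonnegative if $h$ is.*

*Proof:* Put $F=gu$, so that $(r/g+\mathcal D)F=h$. This operator obeys the maximum principle, because $(r/g+\mathcal D)F<0$ at a negative interior minimum. Also

$$(r/g+\mathcal D)p=rp/g+p^2\ge c\,\omega .$$

So the solutions on $|t|\le n$ with zero boundary values satisfy $|F|\le Cp$, and are nonnegative if $h$ is.

Suppose that $r\le R$. On any unit interval in $t$, the mean value theorem gives a point where $|\partial F|\le Cp$. The equation is of first order in $\partial F$, with bounded coefficient and source $O(p)$. So this bound extends over the interval. We may thus let $n\to\infty$ along a subsequence to obtain a solution on the line. Differentiating the equation shows that each $N_j=\sup|\partial^jF|/p$ is bounded in terms of $j$ and $R$.

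For $r\ge1$, differentiating $j$ times gives

$$|(r/g+\mathcal D)\partial^jF|\le C_j\,[\,r(1+N_0+\dots+N_{j-1})+N_j\,]\,p .$$

Since $\partial^jF$ vanishes at both ends, comparison with a multiple of $p$ yields

$$N_j\le C_j'\,(1+N_0+\dots+N_{j-1}+N_j/r).$$

If $r\ge2C_j'$, absorb the last term. Otherwise use the previous paragraph. By induction, $F\lesssim p$ uniformly in $r$.

Finally, $\mathcal DF=h-rF/g\lesssim\omega$. So $F$ is regular, and so is $u=F/g$. □

**Step 3** *If $w$ is $C^2$ and concave on $(0,1)$, then so is $Pw$.*

*Proof:* The function $V(q_1,q_2)=(q_1+q_2)\,w(q_1/(q_1+q_2))$ is concave, and

$$P_yw(x)=E\,V\big(x(1+\varepsilon ya),\ (1-x)(1-\varepsilon(1-y)b)\big). \tag{16}$$

Its partial derivatives depend only on the posterior:

$$V_1(z)=w(z)+(1-z)w'(z),\qquad V_2(z)=w(z)-zw'(z).$$

Set $y=x$ and differentiate twice. We obtain a nonpositive Hessian term plus $2\varepsilon E[aV_1(z)-bV_2(z)]$. Now $V_1$ is nonincreasing and $V_2$ is nondecreasing. By Assumption 1, $a$, $b$ and $z$ are nondecreasing in $\sigma$. Since $E[a]=E[b]=0$, Chebyshev's covariance inequality makes the second term nonpositive too. □

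**Step 4** *For small $\varepsilon$ and all $r>0$, the function $U$ is $C^2$, and $\phi=\phi_0+\varepsilon\phi_1+e$. Here $\phi_0\ge0$ solves (5), both $\phi_0$ and $\phi_1$ are regular, and $|e|\le C\varepsilon^2p$.*

*Proof:* For continuous $u$ on $(0,1)$, choose $w$ with $\mathcal Dw=u$ and set $Ku=\mathcal DPw$. This is well defined because $P$ fixes affine functions. By Step 3, $K$ is a positive linear operator. Since $u-Ku=\varepsilon^2\mathcal DSu$,

$$\mathcal Lu\equiv ru+\mathcal DSu=\frac{u-\delta Ku}{\delta\varepsilon^2}.$$

The barrier $\chi=p/g$ is regular with $r=0$. By Step 1, $\mathcal DS\chi=p^2(1+O(\varepsilon))\ge p^2/2$ for small $\varepsilon$. Hence

$$K\chi\le\chi,\qquad \mathcal L\chi\ge c\,\omega .$$

Consider the Banach space of continuous functions with finite norm $\sup|u|/\chi$. There, $K$ has norm at most one, and $\mathcal L$ has the positive inverse $\delta\varepsilon^2\sum_n(\delta K)^n$.

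In particular, the series $\sum\delta^n\mathcal DP^np=\sum\delta^nK^n(p^2)$ converges in this space. So $U$ is $C^2$ on $(0,1)$, and $\phi=\mathcal L^{-1}(p^2)$.

Use Step 2 to solve (5) for $\phi_0$. By Step 1, $S\phi_0=g\phi_0+\varepsilon u_1+\varepsilon^2u_2$. Use Step 2 again to solve $r\phi_1+\mathcal D(g\phi_1)=-\mathcal Du_1$. Applying Step 1 to $\phi_1$ shows that $e=\phi-\phi_0-\varepsilon\phi_1$ satisfies

$$|\mathcal Le|\le C\varepsilon^2\omega\le C'\varepsilon^2\mathcal L\chi .$$

As $\mathcal L^{-1}$ is positive, $|e|\le C'\varepsilon^2\chi$. □

**Step 5** *The cross partial of $S_ye(x)$ is $O(\varepsilon)$.*

*Proof:* Choose $w$ with $\mathcal Dw=e$, so that $|w''|\le C\varepsilon^2/p$. Formula (16) does not require concavity. Differentiating it gives

$$\frac{\partial^2P_yw(x)}{\partial x\,\partial y}=\varepsilon E[aV_1(z)-bV_2(z)]+\varepsilon E\left[\big(x(1-z)a-(1-x)zb\big)\,w''(z)\,\frac{\partial z}{\partial x}\right].$$

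In the first expectation we may subtract $V_i(x)$ from $V_i(z)$, since $a$ and $b$ have mean zero. As $|z-x|\le C\varepsilon p$, that expectation is $O(\varepsilon^3)$. In the second, $x(1-z)$ and $(1-x)z$ are $O(p)$, and $\partial z/\partial x$ is bounded. So that expectation is $O(\varepsilon^2)$.

The cross partial of $P_yw$ is thus $O(\varepsilon^3)$. The claim follows from $S_ye=(w-P_yw)/\varepsilon^2$. □

By Step 1, the cross partial of $S_y(\phi_0+\varepsilon\phi_1)$ is $\phi_0'(x)g'(y)+O(\varepsilon)$, since $\phi_1'$ is bounded. Adding Step 5 gives the estimate in Lemma 1. Every constant above depends only on an upper bound for $|a|,|b|$ and a lower bound for $g$. □
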